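# FULL AMENABILITY OF OPTIMAL VALUES IN PARAMETRIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Many functions met in optimization are themselves produced by minimizing: recourse costs, conjugates, Moreau envelopes, distances to feasible sets. It matters then whether a favorable class of functions survives that operation. The convex piecewise linear-quadratic (PLQ) functions do, cf. [3, 11.14, 11.32]. (A function is PLQ if its effective domain is a finite union of polyhedral sets, on each of which it is a polynomial of degree at most two.) Poliquin and Rockafellar [1], [2] built on them the class of fully amenable functions and gave rules for sums and compositions. Here we ask when an optimal value is fully amenable as a function of the parameters. As stressed in [1], this is a property of the function and not of a formula for it, so a negative answer must exclude every representation.

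**Definition 1.1.** *A function $f$, finite at $\bar u\in\mathbb R^d$, is a PLQ composite at $\bar u$ if $f=g\circ F$ near $\bar u$, with $F$ a $\mathcal C^2$ mapping and $g$ a convex PLQ function. It is fully amenable at $\bar u$ if this can be arranged so that $\nabla F(\bar u)^*$ annihilates no nonzero normal to $\operatorname{dom}g$ at $F(\bar u)$.*

The last requirement is automatic when $g$ is finite. Throughout, "smooth" means $\mathcal C^\infty$, and $a_+=\max\{a,0\}$. Our model is the extended nonlinear program of [4],

$$(\mathcal P(u))\qquad \text{minimize } f_0(x,u)+h\big(G(x,u)\big)\text{ in }x\in\mathbb R^n,\qquad h(z)=\sup_{y\in Y}\big\{\langle y,z\rangle-\tfrac12\langle y,Py\rangle\big\},$$

with $f_0$ and $G$ smooth, $Y$ polyhedral, and $P$ symmetric and positive semidefinite. We impose the analogues of linear independence and strong second-order sufficiency, together with a rank condition that holds for the canonical perturbations of [1]. The local optimal value $p$ is then $\mathcal C^1$ and piecewise smooth. Where four pieces meet in codimension two, they determine a smooth angle function. We prove, for any number of degenerate constraints, that *$p$ is fully amenable if and only if these angle functions have zero gradient where the four pieces meet* (Theorem 4.3). In that case $p$ is, up to a $\mathcal C^2$ change of coordinates and a $\mathcal C^2$ summand, the optimal value of its own derivative problem. The condition already fails for the squared distance to a half-disc.

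Without the rank condition, a second obstruction appears, which is algebraic. The following notion lets us describe both.

**Definition 1.2.** *A function $f$ has an edge at $\bar u$ if, in smooth coordinates $u=(\xi,\eta,t)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ centered at $\bar u$,*

$$f=f_*+\tfrac12\sum_{j=1}^r c_j^{\pm}(\phi_j)_+^2\ \text{ for }\pm\xi\ge0,\qquad \phi_j=\eta-s_j\xi, \tag{1.1}$$

*where $f_*,c_j^\pm,s_j$ are smooth functions of $u$, and the differences $c_j=c_j^+-c_j^-$ satisfy $\sum c_j\phi_j^2=0$. The edge is analytic if the $c_j$ and $s_j$ are analytic in these coordinates.*

This covers every $\mathcal C^1$ function given by analytic germs on the sectors between finitely many analytic half-hypersurfaces with a common boundary, since neighboring pieces then differ by a multiple of some $\phi_j^2$.

The identity $\sum c_j\phi_j^2=0$ yields smooth functions $\mu,\nu$ with

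$$\sum c_j=\xi\mu,\qquad \sum c_js_j^2=\eta\nu,\qquad 2\sum c_js_j=\eta\mu+\xi\nu. \tag{1.2}$$

We associate with the edge the differential form

$$\omega=\sum c_j\,ds_j-\tfrac12\mu\,d\eta+\tfrac12\nu\,d\xi. \tag{1.3}$$

For an analytic edge, let $V\subset\mathbb R^{2r}$ be the Zariski closure of the set of values $(c,s)(0,0,t)$ for $t$ near $0$. It is irreducible, because analytic germs form an integral domain. Consider the conditions:

(D) the covector $\omega(0,0,t)$ is zero for all $t$ near $0$;

(Z) the polynomial form $\sum c_j\,ds_j$ on $\mathbb R^{2r}$ restricts to zero on the manifold $V_{\rm reg}$ of nonsingular points of $V$.

By irreducibility, (Z) needs checking only on a nonempty open subset of $V_{\rm reg}$. Our other main result is that *a function with an analytic edge is fully amenable there if and only if (D) and (Z) hold* (Theorem 3.2).

**Example 1.3.** For $0<\gamma<\pi/2$, half the squared distance from $(\xi,\eta)$ to the wedge $W_\gamma=\{\eta\cos\gamma+|\xi|\sin\gamma\le0\}$ is

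$$\Lambda_\gamma(\xi,\eta)=\tfrac12(\eta\cos\gamma+|\xi|\sin\gamma)_+^2+\tfrac12(\eta\sin\gamma-|\xi|\cos\gamma)_+^2 .$$

When $\gamma$ is a smooth function of $u$, this has an edge whose four pairs $(c_j,s_j)$ are $\pm(\cos^2\gamma,-\tan\gamma)$ and $\pm(\sin^2\gamma,\cot\gamma)$. Thus $\mu=\nu=0$ and $\omega=-4\,d\gamma$. For $\lambda>0$ the function

$$\Lambda_{\pi/4+\lambda t}(\xi,\eta)+\lambda\,\Lambda_{\pi/4-t}(\xi,\eta) \tag{1.4}$$

therefore satisfies (D). It is the optimal value of a strongly convex quadratic program, and we shall see that *it is fully amenable at the origin if and only if $\lambda$ is rational*.

Regular parametric programs have long been understood up to second order, through the work of Robinson [5] and Jittorntrum [6] and the proto-derivatives of [1]. Günzel [7] showed that convex quadratic programs furnish normal forms for the generic local topology of stationary point sets. These results do not decide our question, which involves third derivatives and algebraic relations. Second-order calculus has also been carried beyond full amenability, by weakening the constraint qualification [8] and by admitting piecewise twice differentiable outer functions [9]. Our necessary conditions use no constraint qualification, so they also apply to the compositions of [8] with $\mathcal C^2$ inner mappings.

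Several ideas are borrowed. The form $\sum c_j\,ds_j$ is an analogue of the Dehn invariant, whose link with Kähler differentials is classical, cf. Jessen [10]. Lemma 3.1 is suggested by Brehm's extension of mappings by folding [11]. Section 4 uses Robinson's normal manifold [12] and the gluing of Whitney jets on regularly situated sets [13].

Section 2 proves the necessity of (D) and (Z), and Section 3 their sufficiency. Section 4 treats $(\mathcal P(u))$, and Section 5 gives applications. Junctions of codimension three or more are treated only under the hypotheses of Section 4.

## 2. NECESSARY CONDITIONS AT AN EDGE

Locally, any smooth $c$ equals $e^2-\tilde e^2$ with $e,\tilde e$ smooth and positive, and then

$$c\,(\phi_+)^2=(e\phi)_+^2+(-\tilde e\phi)_+^2-(\tilde e\phi)^2 .$$

Adding such terms or smooth functions to $f$ amounts to adding to $g$ a finite convex PLQ function of new variables. This affects neither property in Definition 1.1. In Sections 2 and 3 we may therefore replace (1.1) by

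$$f=\tfrac12\sum c_j(\phi_j)_+^2\ \text{ for }\xi\ge0,\qquad f=0\ \text{ for }\xi\le0. \tag{2.1}$$

For a $\mathcal C^1$ field $\Theta$ of symmetric bilinear forms, put

$$\operatorname{curl}\Theta(a,b,c)=\partial_a\Theta(b,c)-\partial_b\Theta(a,c).$$

We begin with a fact about representations of the zero function.

**Lemma 2.1.** *Let $g$ be a convex PLQ function minus a quadratic form. Write $\operatorname{dom}g$ as a finite union of polyhedral sets $C_k$, on which $g$ is a polynomial $q_k$ with constant Hessian $Q_k$. Let $F$ be $\mathcal C^2$ near $\bar u\in\mathbb R^d$, $d\ge2$, and set $\Theta_k(a,b)=\langle F'a,Q_kF'b\rangle$. Then $\bar u$ has a neighborhood $U_0$ with the following property. If $g\circ F=0$ on a connected open set $U\subset U_0$, then $\operatorname{curl}\Theta_k(\bar u)$ is the same for all $k$ such that $U\cap F^{-1}(C_k)$ has nonempty interior.*

**Proof.** By continuity, choose $U_0$ so that two of the curls can agree at a point of $U_0$ only if they agree at $\bar u$. Every nonempty open subset of $U$ meets the interior of some $F^{-1}(C_k)$, so a chain argument reduces us to the case where $U$ is a ball. Two such interiors are joined by an open family of segments with a common direction $e$.

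Describe the $C_k$ by affine inequalities $\ell\le0$. Form a finite list of $\mathcal C^1$ functions consisting of all $\ell\circ F$ and $q_k\circ F$, their first partial derivatives, and the entries of all $\Theta_k-\Theta_l$. Almost every line parallel to $e$ has, at each of its points $u\in U$, this property:

(∗) there is a hyperplane $H$ through $0$, with $e\notin H$, such that every listed function vanishing at $u$ has zero derivative along $H$ at $u$.

Indeed, the points where two listed functions vanish with independent gradients form $\mathcal C^1$ manifolds of codimension two, which project along $e$ to null sets. By Sard's theorem, so do the points of a hypersurface $\{\psi=0,\ \psi'\ne0\}$ at which $\psi'e=0$. Fix a joining segment on such a line.

Call $k$ *adherent* at $u$ if $F(u+\tau e)\in C_k$ for a sequence of nonzero $\tau\to0$. The points where a given index is adherent form a closed set, and these sets cover the segment. By connectedness it suffices to show that $\operatorname{curl}\Theta_k(u)=\operatorname{curl}\Theta_l(u)$ when $k$ and $l$ are adherent at $u$. Each side of $u$ has an adherent index, so we may suppose that $k$ is adherent from the right and $l$ from the left.

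Evaluate derivatives at $u$, and put $v=F(u)$, $z=F'e$, $q=q_k-q_l$, $\Theta=\Theta_k-\Theta_l$. Along the line, $q_k\circ F$ vanishes at $u$ together with its first two derivatives. Two applications of (∗) show that its gradient and Hessian vanish at $u$. The same holds for $l$, so

$$\langle\nabla q(v),z\rangle=0,\qquad \Theta(u)+\langle\nabla q(v),F''\rangle=0. \tag{2.2}$$

Let $T_k,T_l$ be the tangent cones to $C_k,C_l$ at $v$. Let $w$ be $F''(e,e)$, or $F''(b,c)$ with $b\in H$. Consider a constraint $\ell$ of $C_k$ active at $v$, and set $\lambda=\ell\circ F$. Then $\lambda'e\le0$. In case of equality, $\lambda''(e,e)\le0$, while (∗) gives $\lambda'=0$ and then $\lambda''(b,c)=0$ for $b\in H$. Arguing likewise for $C_l$, we get for large $N$

$$z,\ w+Nz\in T_k,\qquad -z,\ w-Nz\in T_l .$$

Now fix $a\in H$ and put $v_\tau=v+\tau F'a$. By (∗), for small $|\tau|$ this point lies in $C_k\cap C_l$, with the same tangent cones. The directional derivative $\sigma=g'(v_\tau;\cdot)$ is sublinear, and is given by $\nabla q_k(v_\tau)$ on $T_k$ and by $\nabla q_l(v_\tau)$ on $T_l$. The inequalities $\sigma(w\pm Nz)\le\sigma(w\mp Nz)+2N\sigma(\pm z)$ thus read

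$$|\langle\nabla q(v_\tau),w\rangle|\le N\langle\nabla q(v_\tau),z\rangle .$$

The right side is affine in $\tau$, nonnegative near $0$, and zero at $0$ by (2.2). Hence both sides vanish for all small $\tau$.

The vectors $w$ span the range of $F''$. It follows that $\Theta(u)=0$, and that

$$\Gamma(a;b,c):=\langle(Q_k-Q_l)F'a,F''(b,c)\rangle$$

vanishes for $a\in H$. Applying (∗) to the entries of $\Theta$ gives

$$0=\partial_a\Theta(e,c)=\Gamma(e;a,c)+\Gamma(c;a,e)\quad\text{for }a\in H .$$

Taking $c\in H$ and then $c=e$, we see that $\Gamma$ vanishes when any argument lies in $H$. So $\Gamma$ is symmetric, and $\operatorname{curl}\Theta(a,b,c)=\Gamma(b;a,c)-\Gamma(a;b,c)=0$. □

**Theorem 2.2.** *If $f$ has an edge at $\bar u$ and is a PLQ composite there, then (D) holds.*

**Proof.** The hypotheses persist at nearby points $(0,0,t)$, so it is enough to show $\omega(\bar u)=0$. Let $f=g\circ F$. Splitting each $c_j$ as above, write

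$$\sum c_j(\phi_j)_+^2=\sum\varepsilon_i(\psi_i)_+^2,$$

where $\varepsilon_i=\pm1$, each $\psi_i$ is a positive smooth multiple of some $\phi_j$, and $\sum\varepsilon_i\psi_i^2=0$.

Work in a small ball on which all $|s_j|<\kappa$, and consider the connected open sets $U_\pm=\{\pm\xi>0\}\cup\{|\eta|>\kappa|\xi|\}$. By (2.1),

$$g\circ F=0\ \text{ on }U_-,\qquad g\circ F-\tfrac12\sum\varepsilon_i(\psi_i)_+^2=0\ \text{ on }U_+ .$$

Lemma 2.1 applies to both identities. In the second, the inner mapping is $(F,\psi)$ and the pieces are products of the $C_k$ with orthants. Choose $k$ and $l$ such that $F^{-1}(C_k)$ has interior in $\{\eta>\kappa|\xi|\}$ and $F^{-1}(C_l)$ has interior in $\{\eta<-\kappa|\xi|\}$. With $\Theta=\sum\varepsilon_i\,d\psi_i^2$, we obtain at $\bar u$

$$\operatorname{curl}\Theta_k=\operatorname{curl}\Theta_l,\qquad \operatorname{curl}(\Theta_k-\Theta)=\operatorname{curl}\Theta_l .$$

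Hence $\operatorname{curl}\Theta(\bar u)=0$.

We compute $\Theta$ modulo $O(\xi^2+\eta^2)$, using symmetric products of forms. Put $\ell_j=d\eta-s_jd\xi$ and $\vartheta=\xi\,d\eta-\eta\,d\xi$. Since $d\phi_j=\ell_j-\xi\,ds_j$,

$$\Theta\equiv\sum\big(c_j\,d\phi_j^2+\phi_j\,dc_j\,d\phi_j\big)\equiv\sum c_j\ell_j^2+\sum(\phi_j\,dc_j-2\xi c_j\,ds_j)\,\ell_j .$$

By (1.2), the first sum on the right is $(\mu\,d\eta-\nu\,d\xi)\vartheta$. By the differentials of (1.2), the second is congruent to

$$-\Big(\sum c_j\,ds_j+\tfrac12\mu\,d\eta-\tfrac12\nu\,d\xi\Big)\vartheta .$$

Thus $\Theta\equiv-\omega\vartheta$, and at $\bar u$ we have, for all $a,b$,

$$0=\operatorname{curl}\Theta(a,b,b)=-\tfrac32\,\omega(b)\,(d\xi\wedge d\eta)(a,b).$$

This forces $\omega(\bar u)=0$. □

The outer function $g$ is semialgebraic, whatever $F$ may be. This lets us extend (D) from the edge data to their Zariski closure. We use standard semialgebraic facts from [14].

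**Theorem 2.3.** *If $f$ has an analytic edge at $\bar u$ and is a PLQ composite there, then (Z) holds.*

**Proof.** Write $\zeta=(\xi,\eta)$. By (1.2), $\sum c_j=\sum c_js_j=\sum c_js_j^2=0$ on $V$. For constants $(c,s)\in V$, formula (2.1) therefore defines a $\mathcal C^1$ function $\Sigma_{c,s}(\zeta)$, positively homogeneous of degree two.

Let $f=g\circ F$. Fix $t$, and put $(c,s)=(c,s)(0,0,t)$, $v=F(0,0,t)$, $J=\nabla_\zeta F(0,0,t)$ and $\sigma=g'(v;\cdot)$. We claim that there are a quadratic form $\rho$ and an $\epsilon>0$ with

$$g(v+J\zeta)=\Sigma_{c,s}(\zeta)-\rho(\zeta)\quad\text{for }|\zeta|<\epsilon. \tag{2.3}$$

Given $\zeta$, choose a piece $C_k$ containing $F(\tau\zeta,t)$ for a sequence $\tau\searrow0$. Put $z=J\zeta$ and $w=\nabla^2_{\zeta\zeta}F(0,0,t)(\zeta,\zeta)$. As before, $z$ and $w+Nz$ lie in $T_k$ for large $N$. Expanding

$$q_k\big(F(\tau\zeta,t)\big)=\tau^2\Sigma_{c,s}(\zeta)+o(\tau^2)$$

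along the sequence gives $g(v)=0$, $\sigma(z)=0$, and

$$\Sigma_{c,s}(\zeta)=\tfrac12\langle z,Q_kz\rangle+\tfrac12\sigma(w+Nz).$$

Since $\sigma$ vanishes on the range of $J$, we have $\sigma(w+Nz)=\sigma(w)$. Near $v$, each piece through $v$ coincides with $v+T_k$. So (2.3) holds with $\rho(\zeta)=\frac12\sigma(w)$.

This $\rho$ is a maximum of finitely many quadratic forms, because $\sigma$ is polyhedral. Near $0$ it is also a $\mathcal C^1$ function minus a convex one, so it is differentiable. The forms giving $\rho$ on adjacent sectors therefore differ by a multiple of the square of a linear function. That difference is nonnegative on one sector and nonpositive on the other, hence zero. This proves the claim.

The set of $(c,s)\in V$ for which (2.3) holds with some $(v,J,\rho,\epsilon)$ is semialgebraic. By the claim it is Zariski dense in $V$, so it has the dimension of $V$. It therefore contains a nonempty open subset of $V_{\rm reg}$ on which $(v,J,\rho,\epsilon)$ can be selected smoothly. Take local coordinates on that subset as a new variable $t$. The left side of (2.3) is then a PLQ composite in $(\zeta,t)$, and the right side has an edge with $\omega=\sum c_j\,ds_j$. Theorem 2.2 gives (Z). □

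## 3. SUFFICIENCY AT AN ANALYTIC EDGE

The outer function will come from an extension lemma.

**Lemma 3.1.** *Let $C_j$ be finitely many polyhedral cones in a Euclidean space, and let $Q_j$ be symmetric operators with $Q_jv=Q_lv$ on $C_j\cap C_l$. Then there are $\rho>0$ and a finite convex PLQ function $g$ such that*

$$g(v)=\tfrac12\langle v,Q_jv\rangle+\tfrac\rho2|v|^2\quad\text{for }v\in C_j .$$

**Proof.** Define $y(v)=Q_jv$ for $v\in C_j$, and let $X=\bigcup C_j$. Using a complete simplicial fan that subdivides the $C_j$, extend $y$ to a continuous, positively homogeneous, piecewise linear mapping on the whole space. Let $\delta_j\ge0$ be a maximum of finitely many linear functions that vanishes exactly on $C_j$.

Continuous piecewise linear functions are max-min combinations of their pieces [15, Proposition 2.2.2]. Hence there is a finite sequence of functions

$$a_k(v)=A_k\big(v,|a_1(v)|,\dots,|a_{k-1}(v)|\big),\qquad A_k\text{ linear},\quad k=1,\dots,N,$$

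which includes the coordinates of $v$, those of $y(v)$, and all $\delta_j-\delta_l$. Put $H(v)=(v,|a_1(v)|,\dots,|a_N(v)|)$. Both $v$ and $y(v)$ are linear functions of $H(v)$.

For $z=(v,z_1,\dots,z_N)$ set

$$\beta_0(z,z)=|v|^2+\sum\epsilon_k\big(z_k^2-A_k(v,z_1,\dots,z_{k-1})^2\big).$$

This form is positive definite if $\epsilon_1,\epsilon_2,\ldots>0$ are successively chosen small enough. Moreover

$$\beta_0\big(H(v),H(v')\big)=\langle v,v'\rangle+D(v,v'),\qquad D(v,v')=\sum\epsilon_k\big(|a_k(v)a_k(v')|-a_k(v)a_k(v')\big)\ge0 .$$

Clearly $D(v,v)=0$. If $v\in C_j$ and $v'\in C_l$ lie in no common cone of the family, then $\delta_j-\delta_l$ has opposite signs at them, so $D(v,v')>0$.

Choose a symmetric form $\beta_1$ with $2\beta_1(H(v),H(v'))=\langle v,y(v')\rangle+\langle v',y(v)\rangle$, and let $\beta=\rho\beta_0+\beta_1$. Then

$$\beta\big(H(v),H(v')\big)-\langle v,\rho v'+y(v')\rangle=\rho D(v,v')+\tfrac12\big(\langle v',y(v)\rangle-\langle v,y(v')\rangle\big). \tag{3.1}$$

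The last term vanishes when $v,v'$ lie in a common $C_j$. Divide $X$ into finitely many polyhedral cones on which $H$ is linear, and let $\mathcal R$ be a finite set of nonzero generators for them. For large $\rho$, the form $\beta$ is positive definite and (3.1) is nonnegative on $\mathcal R\times\mathcal R$. By bilinearity on products of these cones, it is then nonnegative on $X\times X$. It vanishes for $v=v'$. Define

$$g(v)=\min_z\big\{\tfrac12\beta(z,z)\ \big|\ \beta(z,H(v'))\ge\langle v,\rho v'+y(v')\rangle\text{ for all }v'\in\mathcal R\big\}.$$

This program is always feasible, since the sum of the absolute values of the coordinates of $v'$ is a linear function of $H(v')$ that is positive on $\mathcal R$. So $g$ is finite, convex and PLQ [3, 11.32].

For $v\in X$, the point $H(v)$ is feasible. Any feasible $z$ satisfies the constraint for every $v'\in X$, and in particular $\beta(z,H(v))\ge\beta(H(v),H(v))$. Hence $H(v)$ is optimal, and $g(v)=\frac12\langle v,\rho v+y(v)\rangle$. □

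**Theorem 3.2.** *For a function $f$ with an analytic edge at $\bar u$, the following are equivalent:*

*(a) $f$ is fully amenable at $\bar u$;*

*(b) $f$ is a PLQ composite at $\bar u$;*

*(c) conditions (D) and (Z) hold.*

**Proof.** Only (c) ⇒ (a) remains. The plan is to turn $\sum c_j\phi_j^2=0$ into an identity in two independent points $u,u'$.

Let $\mathcal O$ be the ring of analytic germs at $\bar u$. View $R=\mathcal O\otimes_{\mathbb R}\mathcal O$ as the ring of finite sums of products $a(u)b(u')$. In this proof, write

$$a'=a(u'),\qquad \bar a=\tfrac12(a+a'),\qquad \check a=\tfrac12(a-a').$$

Let $R^+$ and $R^-$ be the parts of $R$ that are even and odd under exchange of $u$ and $u'$. Let $I$ be the ideal of elements vanishing for $u=u'$, and put $I^+=I\cap R^+$. Then $I=I^+\oplus R^-$, so $I^2\cap R^-=I^+R^-$. The identity $ab'-a'b=2(\check a\bar b-\bar a\check b)$ shows that the elements $\check a$ generate $R^-$ over $R^+$. The quotient $\Omega=I/I^2$ is the module of Kähler differentials of $\mathcal O$, with $\mathbf da$ the class of $\check a$.

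*Step 1.* Let $\boldsymbol\omega\in\Omega$ be given by (1.3) with $\mathbf d$ in place of $d$. We show that

$$\boldsymbol\omega\in\xi\Omega+\eta\Omega. \tag{3.2}$$

Write $a^0$ for the germ $a(0,0,t)$. Modulo $\xi\Omega+\eta\Omega$,

$$\mathbf da\equiv\mathbf da^0+(\partial_\xi a)^0\,\mathbf d\xi+(\partial_\eta a)^0\,\mathbf d\eta .$$

Condition (D) thus gives $\boldsymbol\omega\equiv\sum c_j^0\,\mathbf ds_j^0$.

The germs $c_j^0,s_j^0$ generate a copy of the function field of $V$. Expanding $\sum c_j\,ds_j$ in the differentials of a transcendence basis, we see from (Z) that it is zero as a Kähler differential of that field. Hence $\sum c_j^0\,\mathbf ds_j^0$ is a torsion element of $\Omega$.

By Popescu's theorem [16], a regular Noetherian algebra over a field of characteristic zero is a filtered colimit of smooth algebras. This applies to $\mathcal O$. Therefore $\Omega$ is a filtered colimit of projective $\mathcal O$-modules and has no torsion. This proves (3.2).

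*Step 2.* Let $\mathcal J$ be the set of finite sums of terms $\kappa\phi\phi'$, with $\kappa\in I^+$ and $\phi=\eta-s\xi$ for some $s\in\mathcal O$. We show that

$$\Delta:=\sum\bar c_j\phi_j\phi_j'\in\mathcal J .$$

Put $X=\xi\eta'+\xi'\eta$ and $W=\xi\eta'-\xi'\eta$. Then

$$\phi\phi'=\eta\eta'-\bar sX+ss'\xi\xi'-\check sW. \tag{3.3}$$

Taking $s=0,1,-1$ shows that $\mathcal J$ contains $I^+\eta\eta'$, $I^+X$ and $I^+\xi\xi'$. Taking $s$ arbitrary then shows that it contains $I^+R^-W$. It also contains $R^-\bar\xi W$ and $R^-\bar\eta W$, because $R^-R^-\subset I^+$ and

$$\bar\xi W=\check\xi X-2\check\eta\,\xi\xi',\qquad \bar\eta W=2\check\xi\,\eta\eta'-\check\eta X .$$

Modulo $\mathcal J$, the coefficients of $\eta\eta'$, $X$ and $\xi\xi'$ in the expansion of $\Delta$ by (3.3) may be replaced by any even elements with the same values for $u=u'$. By (1.2),

$$\Delta\equiv\bar\mu\big(\bar\xi\eta\eta'-\tfrac12\bar\eta X\big)+\bar\nu\big(\bar\eta\xi\xi'-\tfrac12\bar\xi X\big)-\sum\bar c_j\check s_jW .$$

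The two parentheses equal $\frac12\check\eta W$ and $-\frac12\check\xi W$. Thus $\Delta\equiv-\Xi W$, where

$$\Xi=\sum\bar c_j\check s_j-\tfrac12\bar\mu\check\eta+\tfrac12\bar\nu\check\xi\in R^-$$

represents $\boldsymbol\omega$. Every class in $\Omega$ has an odd representative, so (3.2) gives $\Xi\in\bar\xi R^-+\bar\eta R^-+I^+R^-$. Hence $\Delta\in\mathcal J$.

*Step 3.* Enlarge the list of the $\phi_j$, assigning $c_j=0$ to the new ones. Step 2 then provides $\kappa_j\in R^+$ with $\kappa_j(u,u)=c_j(u)$ and $\sum\kappa_j\phi_j\phi_j'=0$. Positive germs span $\mathcal O$, so by polarization each $\kappa_j$ is a sum of terms $\pm ee'$ with $e>0$. We obtain signs $\varepsilon_i$ and positive multiples $\psi_1,\dots,\psi_N$ of the $\phi_j$ such that, on a small neighborhood,

$$\sum\varepsilon_i\psi_i(u)\psi_i(u')=0\ \text{ for all }u,u',\qquad f=\tfrac12\sum\varepsilon_i(\psi_i)_+^2\ \text{ for }\xi\ge0 .$$

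Let $F=(\xi,\psi_1,\dots,\psi_N)$, and let $\mathcal V$ be the linear span of its values, with coordinate functions $v_0,\dots,v_N$. The form $\sum_{i\ge1}\varepsilon_iv_iv_i'$ vanishes on $\mathcal V\times\mathcal V$. For large $\kappa$, the values of $F$ lie in

$$\{v\in\mathcal V\mid v_i\ge-\kappa|v_0|\text{ for all }i\ge1\}\ \cup\ \{v\in\mathcal V\mid v_i\le\kappa|v_0|\text{ for all }i\ge1\}.$$

Cut these two sets into polyhedral cones according to the signs of all coordinates. On the cones with $v_0\ge0$, prescribe the quadratic form given there by $\frac12\sum\varepsilon_i(v_i)_+^2$. On those with $v_0\le0$, prescribe zero.

Where $v_0=0$, the remaining coordinates are all nonnegative or all nonpositive, so the gradient of $\frac12\sum\varepsilon_i(v_i)_+^2$ relative to $\mathcal V$ vanishes. The prescribed gradients therefore agree on all overlaps. Lemma 3.1 gives $f=g\circ F-\frac\rho2|F|^2$ with $g$ finite, convex and PLQ. This proves (a). □

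**Corollary 3.3.** *If the functions $c_j,s_j$ of an analytic edge are semialgebraic, full amenability is equivalent to (D) alone.*

**Proof.** The image of $t\mapsto(c,s)(0,0,t)$ is semialgebraic, so it has the dimension of $V$. The mapping is therefore somewhere a submersion into $V_{\rm reg}$. By (D) it pulls $\sum c_j\,ds_j$ back to zero, and (Z) follows. □

## 4. OPTIMAL VALUES AND THE DERIVATIVE PROBLEM

The Lagrangian of $(\mathcal P(u))$ is $L=f_0+\langle y,G\rangle-\frac12\langle y,Py\rangle$. Fix $(\bar x,\bar y,\bar u)$ satisfying the first-order conditions

$$\nabla_xL=0,\qquad \nabla_yL\in N(y|Y). \tag{4.1}$$

Here $N(y|Y)$ and $T(y|Y)$ denote the normal and tangent cones. At this point put

$$A=\nabla_xG,\qquad T=T(\bar y|Y)\cap(\nabla_yL)^\perp,\qquad S=T\cap(-T),\qquad K=T\cap S^\perp .$$

Identify the span of the pointed cone $K$ with $\mathbb R^m$. We assume:

(A1) no nonzero $y'\in\operatorname{span}T$ has $A^*y'=0$ and $Py'=0$;

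(A2) $\langle x',\nabla^2_{xx}L\,x'\rangle+\sup_{s\in S}\{2\langle s,Ax'\rangle-\langle s,Ps\rangle\}>0$ for all $x'\ne0$.

In nonlinear programming these are linear independence of the active gradients and the strong second-order sufficient condition. There $K=\mathbb R^m_+$, and $m$ counts the active inequalities with zero multiplier. Let $p(u)$ be the minimum in $(\mathcal P(u))$ over a small closed ball around $\bar x$. We first record a familiar reduction, in the form we need.

**Proposition 4.1.** *Assume (A1) and (A2). For $(k,u)$ near $(0,\bar u)$ in $\mathbb R^m\times\mathbb R^d$, the function $(x,s)\mapsto L(x,\bar y+s+k,u)$ on $\mathbb R^n\times S$ has a unique critical point near $(\bar x,0)$. The critical value $\Phi(k,u)$ is smooth, $\nabla_k\Phi(0,\bar u)=0$, and $B=-\nabla^2_{kk}\Phi(0,\bar u)$ is positive definite. Moreover*

$$p(u)=\max\{\Phi(k,u)\mid k\in K\text{ near }0\},$$

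*with a unique maximizer $k(u)$, which is Lipschitz in $u$.*

**Proof.** Let $Nx'$ maximize $2\langle s,Ax'\rangle-\langle s,Ps\rangle-\epsilon|s|^2$ over $S$. By (A2), monotonicity in $\epsilon$ and compactness of the unit sphere, the Hessian of $L$ in $(x,y)$ is positive definite on the graph of the linear mapping $N$ for small $\epsilon>0$. By (A1), for small $\epsilon$ it is negative definite on $\{(-\epsilon A^*y',y')\mid y'\in\operatorname{span}T\}$.

The Hessian is thus nonsingular, with exactly $n$ positive eigenvalues, on both $\mathbb R^n\times S$ and $\mathbb R^n\times\operatorname{span}T$. The implicit function theorem gives $\Phi$, and the Schur complement $-B$ is negative definite. Strong concavity gives the assertions about $k(u)$.

Near $(\bar y,\nabla_yL)$, the graph of the normal cone mapping of $Y$ is a translate of that of $T$ [17, Lemma 2E.4]. So the pair $(x(u),y(u))$ belonging to $k(u)$ satisfies (4.1). On a fixed small ball, the function

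$$x\mapsto L\big(x,\,y(u)+N(x-x(u)),\,u\big)$$

is strongly convex and minorizes the objective. At $x(u)$ it is stationary and equals the objective. Hence $p(u)=\Phi(k(u),u)$. □

Our rank condition is:

(A3) the $m\times d$ matrix $M=\nabla^2_{ku}\Phi(0,\bar u)$ has rank $m$.

It holds if the parameters include a free additive perturbation of $G$, since the gradient of $\Phi$ in those parameters is $\bar y+s(k,u)+k$. When $P=0$, it also holds if they include a free linear perturbation of $f_0$. The corresponding gradient is then $x(k,u)$, whose derivative in $k$ is injective by (A1).

Replacing $L$ by its second-order Taylor term and $Y$ by $T$ produces the *derivative problem*, cf. [1, Section 4]. By the same reduction, its optimal value at $u'$ is a quadratic form plus $\theta(Mu')$, where $\theta$ is the finite convex PLQ function

$$\theta(z)=\max_{k\in K}\big\{\langle z,k\rangle-\tfrac12\langle k,Bk\rangle\big\}.$$

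Next we describe the pieces of $p$. For a face $E$ of $K$, let $k_E(u)$ and $p_E(u)$ be the local maximizer and maximum of $\Phi(\cdot,u)$ on $\operatorname{span}E$. Both are smooth. Put $b(u)=\nabla_k\Phi(k(u),u)$, and for faces $E\subset E'$ define

$$Z[E,E']=\{u\mid k(u)\in E,\ b(u)\perp E'\}.$$

The sets $Z[E,E]$ cover a neighborhood of $\bar u$, and $p=p_E$ on them. Say that $u$ has *type* $(E,E')$ if $E$ is the smallest face containing $k(u)$ and $E'=K\cap b(u)^\perp$. Then $u\in Z[E_1,E_2]$ exactly when $E\subset E_1\subset E_2\subset E'$.

A *wall* is a pair $w=(E,E')$ with $E$ a facet of $E'$. Let $n_w\in\operatorname{span}E'$ be the $B$-unit vector that is $B$-orthogonal to $E$ and points to the side of $E'$.

**Lemma 4.2.** *Under (A1)–(A3), the following hold near $\bar u$.*

*(a) There is a bi-Lipschitz change of coordinates $\Psi$, with $\Psi(\bar u)=0$ and first component $k(u)+b(u)$, taking each $Z[E,E']$ to a polyhedral cone. The points of type $(E,E')$ are dense in $Z[E,E']$.*

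*(b) For each wall $w=(E,E')$ there is a smooth $\phi_w$ with*

$$p_{E'}-p_E=\tfrac12\phi_w^2,\qquad \nabla\phi_w(\bar u)=M^*n_w .$$

*It is a positive smooth multiple of $\langle Bn_w,k_{E'}(u)\rangle$, and also of $\langle n_w,\nabla_k\Phi(k_E(u),u)\rangle$. One has $p(u)=p_E(u)$ whenever*

$$\phi_{E^-E}(u)\ge0\ \text{ and }\ \phi_{EE^+}(u)\le0\quad\text{for all walls }(E^-,E)\text{ and }(E,E^+). \tag{4.2}$$

*(c) Let $E\subset E'$ differ in dimension by two, let $E_1,E_2$ be the intermediate faces, and put $z_j=\phi_{EE_j}+\mathrm i\,\phi_{E_jE'}$. There is a unique smooth function $\alpha=\alpha_{EE'}$ with values in $(0,\pi)$ such that*

$$z_2=e^{\mathrm i\alpha}\,\overline{z_1}. \tag{4.3}$$

**Proof.** (a) Choose $M_0$ making $(M,M_0)$ invertible, and put $\Psi(u)=(k(u)+b(u),M_0(u-\bar u))$. From $\Psi(u)$ one recovers $k$ and $b$ by projecting onto $K$ and its polar $K^\circ$. One then recovers $u$ from $\nabla_k\Phi(k,u)=b$ by the implicit function theorem. This constructs a Lipschitz inverse. Locally the image of $Z[E,E']$ is

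$$\big(E+(K^\circ\cap E'^\perp)\big)\times\mathbb R^{d-m},$$

and the points of type $(E,E')$ correspond to its relative interior.

(b) Let $\chi(\tau,u)$ be the local maximum of $\Phi(k+\tau n_w,u)$ over $k\in\operatorname{span}E$. At $(0,\bar u)$ we have $\chi_{\tau\tau}=-1$ and $\nabla_u\chi_\tau=M^*n_w$. The maximizer of $\chi(\cdot,u)$ is $\tau(u)=\langle Bn_w,k_{E'}(u)\rangle$. Taylor's formula at $\tau(u)$ gives $p_{E'}-p_E=\frac12e(u)^2\tau(u)^2$, with $e$ smooth and $e(\bar u)=1$. It also shows that $\chi_\tau(0,u)$ is a positive smooth multiple of $\tau(u)$. Take $\phi_w=e\tau$. The inequalities (4.2) then say that $k_E(u)\in E$ and $\nabla_k\Phi(k_E(u),u)\in K^\circ$, so $k_E(u)=k(u)$.

(c) The pairs $(n_{EE_j},n_{E_jE'})$ are oppositely oriented $B$-orthonormal bases of one plane. If $\alpha_0\in(0,\pi)$ is the $B$-angle of $E'$ along $E$, then

$$n_{EE_2}+\mathrm i\,n_{E_2E'}=e^{\mathrm i\alpha_0}\big(n_{EE_1}-\mathrm i\,n_{E_1E'}\big). \tag{4.4}$$

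By (A3) we can complete $z=\overline{z_1}$ to coordinates $(z,t)$. By (b), $z_2\overline{z_2}=z\bar z$. Let $\sum a_{jl}(t)z^j\bar z^l$ be the Taylor series of $z_2$ along $z=0$. By (4.4), $a_{10}\ne0$. Setting $z=0$ formally, with $\bar z$ left free, gives

$$\Big(\sum_l a_{0l}\bar z^l\Big)\Big(\sum_j\overline{a_{j0}}\,\bar z^j\Big)=0 .$$

Hence every $a_{0l}$ vanishes. Taylor's formula, applied to arbitrarily high order, now shows that $z_2/z$ extends smoothly across $z=0$. It has modulus one and equals $e^{\mathrm i\alpha_0}$ at $\bar u$. □

**Theorem 4.3.** *For $(\mathcal P(u))$ with smooth data satisfying (A1)–(A3), the following are equivalent:*

*(a) $p$ is fully amenable at $\bar u$;*

*(b) $p$ is a PLQ composite at $\bar u$;*

*(c) whenever faces $E\subset E'$ of $K$ differ in dimension by two, $\nabla\alpha_{EE'}$ vanishes at all points of $Z[E,E']$ near $\bar u$;*

*(d) $p=\psi+\theta\circ F$ near $\bar u$, where $\psi$ and $F$ are $\mathcal C^2$, $F(\bar u)=0$ and $\nabla F(\bar u)=M$.*

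*In particular, they all hold when $m\le1$.*

**Proof.** Clearly (d) ⇒ (a) ⇒ (b).

Assume (b). In the notation of Lemma 4.2(c), put $\gamma=\alpha/2$ and take $\eta+\mathrm i\xi=e^{-\mathrm i\gamma}z_1$ as the first two coordinates. With the upper signs for $j=1$ and the lower for $j=2$,

$$\phi_{EE_j}=\eta\cos\gamma\mp\xi\sin\gamma,\qquad \phi_{E_jE'}=\eta\sin\gamma\pm\xi\cos\gamma .$$

Consider (4.2) for the faces $E,E_1,E_2,E'$. At a point of type $(E,E')$, all its inequalities other than those involving these four functions hold strictly. Near such a point, therefore, $p=p_E+\Lambda_\gamma(\xi,\eta)$. Theorem 2.2 and Example 1.3 give $\nabla\alpha=0$ at that point. Density yields (c).

Now assume (c). We shall construct a $\mathcal C^2$ mapping $F$ such that, for every wall $w$,

$$\langle n_w,F\rangle\text{ and }\phi_w\text{ have the same 2-jet at each point of }Z[w]. \tag{4.5}$$

We work in the preimage under $\Psi$ of a small closed ball.

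First, these requirements are consistent at each point. For a pair as in (c), every point of $Z[E,E']$ is joined to $\bar u$ by a Lipschitz arc in that set, so $\alpha=\alpha_0$ there. Thus

$$z_2-e^{\mathrm i\alpha_0}\overline{z_1}=(e^{\mathrm i\alpha}-e^{\mathrm i\alpha_0})\overline{z_1}$$

has zero 2-jet on $Z[E,E']$. In other words, the 2-jets of the four functions $\phi_w$ satisfy the linear relation (4.4) of the four vectors $n_w$.

Let now $E\subset E'$ be arbitrary and $u\in Z[E,E']$. Along a maximal chain of faces from $E$ to $E'$, the $n_w$ are $B$-orthonormal. So some $\mathbb R^m$-valued 2-jet at $u$ satisfies (4.5) for the walls of that chain. Any two maximal chains are connected by changing one face at a time, by strong flag connectivity [18]. Relation (4.4) shows that each change preserves (4.5). The same jet therefore serves for all walls between $E$ and $E'$.

Next we glue the jets. List the pairs $E\subset E'$ in order of decreasing $\dim E'-\dim E$, and start with $F=0$. Suppose (4.5) holds at all points of the union $Z'$ of the sets preceding $Z=Z[E,E']$. Let $w$ range over the walls between $E$ and $E'$. Choose a linear mapping $\Pi$ that is a right inverse of $z\mapsto(\langle n_w,z\rangle)_w$ on its range, and put

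$$D=\Pi\big((\phi_w-\langle n_w,F\rangle)_w\big).$$

By pointwise consistency, $F+D$ satisfies (4.5) on $Z$ for these walls. Also, $D$ has zero 2-jet on $Z\cap Z'$.

By Lemma 4.2(a) and Hoffman's bound, for $u\in Z$ and $u'\in Z'$ there is $u''\in Z\cap Z'$ with $|u-u''|\le C|u-u'|$. Consequently $|\nabla^jD(u)|=o(|u-u'|^{2-j})$ uniformly, for $j=0,1,2$. The jets of $D$ on $Z$ and the zero jets on $Z'$ thus form a Whitney field of order two. By Whitney's extension theorem [13], they are the jets of a $\mathcal C^2$ mapping, which we add to $F$. The points of $Z\setminus Z'$ have type $(E,E')$, so no other walls matter there. This completes the induction. At $\bar u$, (4.5) gives $F(\bar u)=0$ and $\nabla F(\bar u)=M$.

It remains to compare $p$ with $\theta\circ F$. Let $w$ be a wall having $E$ as one of its two faces. On $Z[E,E]$, the function $\phi_w$ is a positive smooth multiple of a linear function of $\Psi(u)$ whose zero set there is $Z[w]$. Hoffman's bound and (4.5) therefore give, on $Z[E,E]$,

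$$|\langle n_w,F\rangle-\phi_w|\le C\operatorname{dist}(\cdot,Z[w])^2\le C'\phi_w^2 .$$

So near $\bar u$, the functions $\langle n_w,F\rangle$ and $\phi_w$ have the same sign on $Z[E,E]$.

Lemma 4.2(b) applies also to the problem defining $\theta$, with quadratic pieces $\theta_E$ and wall functions $\langle n_w,\cdot\rangle$. It gives $\theta\circ F=\theta_E\circ F$ on $Z[E,E]$. There $\psi:=p-\theta\circ F$ agrees with the $\mathcal C^2$ function $\psi_E=p_E-\theta_E\circ F$. For a wall $w=(E,E')$, the difference

$$\psi_{E'}-\psi_E=\tfrac12\big(\phi_w^2-\langle n_w,F\rangle^2\big)$$

has zero 2-jet on $Z[w]$. The faces $E$ with $u\in Z[E,E]$ are linked by walls $w$ with $u\in Z[w]$, so the corresponding $\psi_E$ have the same 2-jet at $u$. Since the sets $Z[E,E]$ form a finite closed cover, $\psi$ is $\mathcal C^2$. □

## 5. APPLICATIONS TO DISTANCE FUNCTIONS

The angle is easy to compute on a wall. Where $\phi_{E_1E'}=0$ and $\phi_{EE_1}\ne0$, formula (4.3) gives

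$$\cos\alpha=\phi_{EE_2}/\phi_{EE_1}. \tag{5.1}$$

**Corollary 5.1.** *Let $C=\{d_1\le0,\ d_2\le0\}$ near $\bar u$, where $d_1,d_2$ are signed distances to two smooth hypersurfaces meeting transversally at $\bar u$. Then $\frac12\operatorname{dist}(\cdot,C)^2$ is fully amenable at $\bar u$ if and only if, along their intersection near $\bar u$:*

*(a) the hypersurfaces meet at a constant angle, and*

*(b) each has zero normal curvature in its tangent direction orthogonal to the intersection.*

**Proof.** The problem of minimizing $\frac12|x-u|^2$ over $C$ satisfies (A1)–(A3), with $\bar x=\bar u$, $\bar y=0$ and $K=\mathbb R^2_+$. The only pair to consider is $E=\{0\}$, $E'=K$. For it, $Z[E,E']$ is the intersection of the hypersurfaces, and $\phi_{EE_j}=d_j$.

Let $x$ lie on the intersection, with unit normals $\nu_j=\nabla d_j(x)$. For small $\tau$, the function $\phi_{E_1E'}$ vanishes at $x+\tau\nu_1$, so (5.1) gives

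$$\cos\alpha(x+\tau\nu_1)=\langle\nu_1,\nu_2\rangle+\tfrac\tau2\langle\nu_1,\nabla^2d_2(x)\nu_1\rangle+O(\tau^2).$$

Since $\nabla^2d_2(x)\nu_2=0$, the coefficient of $\tau$ is a nonzero multiple of the curvature in (b) for the second hypersurface. The same holds with the indices exchanged. The tangent space to the intersection, together with $\nu_1$ and $\nu_2$, spans $\mathbb R^d$. Now apply Theorem 4.3. □

**Example 5.2.** The squared distance to a solid right circular cylinder is fully amenable along its rims. The squared distance to a half-disc $C$ in the plane is not fully amenable at either corner, although $\delta_C$ is convex and fully amenable on its whole domain.

The conjugate of $\delta_C+\frac12|\cdot|^2$ is $\frac12|\cdot|^2-\frac12\operatorname{dist}(\cdot,C)^2$. At the corners it has edges with the opposite nonzero form $\omega$, so by Theorem 2.2 it is not a PLQ composite there. Thus neither Moreau envelopes nor conjugacy preserve full amenability, even for convex functions with quadratic data.

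**Example 5.3.** The function (1.4) is the optimal value in the problem

$$\text{minimize }\ \tfrac12|x_1-\zeta|^2+\tfrac\lambda2|x_2-\zeta|^2\ \text{ over }\ x_1\in W_{\gamma_1},\ x_2\in W_{\gamma_2},$$

where $\zeta=(\xi,\eta)$, $\gamma_1=\pi/4+\lambda t$ and $\gamma_2=\pi/4-t$. At the origin (A1) and (A2) hold, but (A3) does not, since $m=4$ and $d=3$. The value has an analytic edge with

$$\omega=-4(d\gamma_1+\lambda\,d\gamma_2)=0 .$$

Its data are rational functions of $\tan\gamma_1$ and $\tan\gamma_2$, and include these two functions.

If $\lambda$ is rational with denominator $q$, the data are rational in the coordinate $\tan(t/q)$. Corollary 3.3 then gives full amenability.

If $\lambda$ is irrational, the functions $e^{2\mathrm i(j\lambda-l)t}$ with $(j,l)\in\mathbb Z^2$ are linearly independent. Hence $\tan\gamma_1$ and $\tan\gamma_2$ are algebraically independent. The variety $V$ is then a surface, with $(\gamma_1,\gamma_2)$ as coordinates on an open part of $V_{\rm reg}$. The form $-4(d\gamma_1+\lambda\,d\gamma_2)$ is nonzero there, so (Z) fails.

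The optimal value is therefore fully amenable at the origin exactly when $\lambda$ is rational. The edge data and all their derivatives depend continuously on $\lambda$, so condition (Z) cannot be replaced by differential equations along the edge.

## REFERENCES

1. R. A. Poliquin and R. T. Rockafellar, "Amenable functions in optimization," in *Nonsmooth Optimization: Methods and Applications*, F. Giannessi (ed.), Gordon and Breach, 1992, 338–353.
2. R. A. Poliquin and R. T. Rockafellar, "A calculus of epi-derivatives applicable to optimization," *Canadian J. Math.* **45** (1993), 879–896.
3. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
4. R. T. Rockafellar, "Extended nonlinear programming," in *Nonlinear Optimization and Related Topics*, G. Di Pillo and F. Giannessi (eds.), Kluwer, 2000, 381–399.
5. S. M. Robinson, "Strongly regular generalized equations," *Math. Oper. Research* **5** (1980), 43–62.
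6. K. Jittorntrum, "Solution point differentiability without strict complementarity in nonlinear programming," *Math. Programming Study* **21** (1984), 127–138.
7. H. Günzel, "Stationary point sets: convex quadratic optimization is universal in nonlinear optimization," arXiv:1210.6817.
8. A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, "Variational analysis of composite models with applications to continuous optimization," arXiv:1905.08837.
9. Y. Liu and S. Pan, "Twice epi-differentiability and parabolic regularity of a class of non-amenable functions," arXiv:2212.00303.
10. B. Jessen, "The algebra of polyhedra and the Dehn–Sydler theorem," *Math. Scand.* **22** (1968), 241–256.
11. U. Brehm, "Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$," *J. Geometry* **16** (1981), 187–193.
12. S. M. Robinson, "Normal maps induced by linear transformations," *Math. Oper. Research* **17** (1992), 691–714.
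13. B. Malgrange, *Ideals of Differentiable Functions*, Oxford University Press, 1966.
14. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
15. S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.
16. D. Popescu, "General Néron desingularization and approximation," *Nagoya Math. J.* **104** (1986), 85–115.
17. A. L. Dontchev and R. T. Rockafellar, *Implicit Functions and Solution Mappings*, 2nd ed., Springer, 2014.
18. P. McMullen and E. Schulte, *Abstract Regular Polytopes*, Cambridge University Press, 2002.
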